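# COMPLETE CLASS THEOREMS FOR ESTIMATING A HÖLDER FUNCTION AT A POINT UNDER WORST-CASE UNCORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y_i=f(x_i)+\varepsilon_i$, where the errors are uncorrelated with mean zero and variance $\sigma^2$. Wang (1993) gave a sufficient condition for shrunken and thresholded wavelet estimators of $f(x)$ to be consistent. We compare such estimators with all others, using the largest mean squared error over a function class and over all error laws of this model. For any design and any symmetric convex class $\mathcal F$, every estimator is matched or beaten by a single linear estimator on all multiples of $\mathcal F$ at once. This holds at every sample size, with no loss of a constant, and gives the exact minimax risk over Hölder balls of exponent at most one.

We then take a dyadic design, a design point $x$, and Hölder classes defined by orthonormal wavelet coefficients. Shrinkage without thresholds dominates any given estimator exactly for one exponent and all radii, and exactly on any two nested classes. It does so up to a factor $1+o(1)$ over a whole compact range of exponents and radii. In this setting we also find the necessary and sufficient condition for Wang's estimators to be consistent uniformly over the class and the design points.

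**Keywords:** wavelet shrinkage, complete class, uncorrelated errors, exact minimax risk, least favorable noise.

## 1 Introduction

The purpose of this article is to determine which mean squared errors can be attained in estimating $f(x)$ when only the mean and covariance of the noise are known. In this model Wang [1, Theorem 5.2] proved that a class of wavelet estimators is consistent for Hölder continuous $f$. We sharpen his condition to a necessary and sufficient one for orthonormal wavelets (Theorem 5.1). We then replace consistency by optimality among all estimators (Theorems 5.2 to 5.4).

For Gaussian noise and one convex class, affine estimators are minimax within a factor 1.25 [3, 4, 5], and nonlinear estimators can do strictly better [6]. Young [7] obtains an exact constant in the limit of high dimension. Lepski and Spokoiny [8] give sharp asymptotics for Gaussian adaptation, and Cai and Low [9] describe the trade-off between two classes up to constants. For noise specified by a covariance bound, Juditsky and Nemirovski [10] show that linear estimators are optimal up to logarithmic factors for many losses. The exact results under moment assumptions that we know of concern a single mean [11], unrestricted regression coefficients [12], or unbiased estimators [13, 14].

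Our comparisons in Theorems 5.2 and 5.3 have constant one in finite samples. They allow arbitrary competitors and hold on several classes simultaneously. The proofs construct noise under which a linear estimator is exactly a posterior mean. All results concern the worst case over error laws; we make no claim for one fixed law such as the Gaussian.

## 2 Risk, Wavelets and Hölder Bodies

Fix $\sigma>0$, design points $x_1,\dots,x_n$ and a point $x$. Write $\mathbf f=(f(x_i))_{i\le n}$. An estimator is a measurable function $T$ of $y=\mathbf f+\varepsilon$. Define

$$R(T,f)=\sup_\varepsilon E[T(\mathbf f+\varepsilon)-f(x)]^2,\qquad R(T,\mathcal F)=\sup_{f\in\mathcal F}R(T,f), \tag{2.1}$$

where $\varepsilon$ ranges over all random vectors with mean zero and covariance $\sigma^2I$. Inequalities, minima and products of vectors are coordinatewise, $a\cdot b$ is the inner product, and $\preceq$ is the positive semidefinite order.

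**Lemma 2.1** *The risk (2.1) is unchanged if we allow $\operatorname{Cov}\varepsilon\preceq\sigma^2I$. In particular $[T(\mathbf f)-f(x)]^2\le R(T,f)$.*

PROOF: Let $\varepsilon$ have covariance $C\preceq\sigma^2I$. With probability $p$, replace it by a centered Gaussian vector with covariance $[\sigma^2I-(1-p)C]/p$. The mixture has covariance $\sigma^2I$ and retains at least the fraction $1-p$ of the expected loss. Let $p\to0$. □

Whenever wavelets are used, $n=2^M$, $x_i=i/n$, and $x$ is a design point. Let $\{\psi_\nu\}$ be an orthonormal basis for the inner product $n^{-1}\sum_i g(x_i)h(x_i)$. Each index has a level $j(\nu)\in\{0,\dots,M-1\}$. Level $j\ge1$ has $2^j$ indices and level $0$ has two. We assume that, for a constant $K\ge1$ and all $n$, $j$ and $x$:

(1°) at most $K$ of the values $\psi_\nu(x)$ at level $j$ are nonzero, and each has modulus at most $K2^{j/2}$;

(2°) $\sum_{j(\nu)\le j}\psi_\nu(x)^2\ge 2^j/K$.

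The Haar and periodized Daubechies transforms [2] are examples. For them (2°) follows from the Cauchy–Schwarz inequality, since the projection kernel has average one and is supported on $O(n2^{-j})$ points.

Change signs so that $c_\nu=\psi_\nu(x)\ge0$. Let $d,\theta,\xi$ be the coefficient vectors of $y,\mathbf f,\varepsilon$. Then

$$d=\theta+\xi,\qquad \operatorname{Cov}\xi=\delta^2I,\qquad \delta^2=\sigma^2/n,\qquad f(x)=c\cdot\theta, \tag{2.2}$$

and we may regard $T$ as a function of $d$.

A *profile* is a vector $\tau$ with positive coordinates. Its *body* is $\Theta(\tau)=\{f:|\theta_\nu|\le\tau_\nu\text{ for all }\nu\}$, and we write $R(T,\tau)$ for $R(T,\Theta(\tau))$. The Hölder body with exponent $\alpha>0$ and radius $B>0$ has profile

$$\tau^{\alpha,B}_\nu=B\,2^{-j(\nu)(\alpha+1/2)}. \tag{2.3}$$

This is the discrete form of the coefficient condition that describes $\mathcal C^\alpha$ in [1].

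## 3 Shrinkage Estimators and Least Favorable Coefficients

A *shrinkage estimator* is $\tilde f(x)=\sum_\nu m_\nu d_\nu\psi_\nu(x)$ with nonrandom weights $m_\nu\in[0,1]$, which may depend on $x$. Equivalently, $\tilde f(x)=a\cdot d$ with $0\le a\le c$. Its risk on $\Theta(\tau)$ is

$$Q(a,\tau)=\delta^2|a|^2+b_\tau^2,\qquad b_\tau=(c-a)\cdot\tau . \tag{3.1}$$

An arbitrary linear estimator $a\cdot d$ has risk $\delta^2|a|^2+(\sum|c_\nu-a_\nu|\tau_\nu)^2$. Moving each $a_\nu$ to the nearest point of $[0,c_\nu]$ does not increase this.

**Lemma 3.1** *Let finitely many profiles $\tau$ and numbers $\rho_\tau\in(0,\infty)$ be given. Let $a$ minimize $\max_\tau Q(a,\tau)/\rho_\tau$ over $0\le a\le c$, and call the minimum $\gamma$. Then all $b_\tau$ are positive. There are probabilities $w_\tau$, carried by profiles with $Q(a,\tau)=\gamma\rho_\tau$, such that*

$$a=\min(c,\kappa),\qquad \kappa=\delta^{-2}\sum_\tau w_\tau b_\tau\tau . \tag{3.2}$$

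*The vectors $\theta^\tau=\tau a/\kappa$ satisfy*

$$0\le\theta^\tau\le\tau,\qquad (c-a)\cdot\theta^\tau=b_\tau,\qquad \sum_\tau w_\tau b_\tau\theta^\tau=\delta^2a. \tag{3.3}$$

PROOF: By the optimality condition for a maximum of convex functions, $a$ minimizes a convex combination $\sum w_\tau Q(\cdot,\tau)$ of the active terms. The gradient of this combination at $a$ is $2\delta^2(a-\kappa)$, which gives (3.2).

If $a=c$, then $\kappa=0$ and hence $c=0$, contrary to (2°). So all $b_\tau$ and $\kappa_\nu$ are positive. Finally $\theta^\tau_\nu=\tau_\nu$ wherever $a_\nu<c_\nu$, and (3.3) follows. □

We will bound covariances by the classical Schur test.

**Lemma 3.2** *Let $a\ge0$. Let $C$ be a symmetric matrix with nonnegative entries, whose rows vanish where $a$ does. If $Ca\le\delta^2a$, then $C\preceq\delta^2I$.*

PROOF: On the support of $a$ we have $2z_\mu z_\nu\le z_\mu^2a_\nu/a_\mu+z_\nu^2a_\mu/a_\nu$. Multiply by $C_{\mu\nu}$ and sum. □

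## 4 Analysis of the Least Favorable Noise

With Gaussian noise, only a Gaussian prior has a linear posterior mean; see [16]. We show that every finite symmetric prior has one if the shape of the noise may depend on the signal, even though its mean and variance may not. The use of two-point laws as least favorable distributions goes back to Hodges and Lehmann [11].

**Proposition 4.1** *Let $Z$ be a symmetric random variable with finitely many values, and let $r>0$. There is a variable $Y$ with finitely many values such that*

$$E[Y\mid Z]=Z,\qquad \operatorname{Var}(Y\mid Z)=rEZ^2,\qquad E[Z\mid Y]=\frac{Y}{1+r}. \tag{4.1}$$

*Consequently $E[g(Y)-Z]^2\ge \frac r{1+r}EZ^2$ for every function $g$.*

PROOF: We use induction on the number of values of $|Z|$. If $Z=0$, take $Y=0$. Otherwise put $z=\max|Z|$, $v=rEZ^2$ and $A=(z^2+v)^{1/2}$. For $v'\in[0,v]$ define

$$S(t)=\frac{z^2-t^2}{z^2-t^2+v-v'}\quad(|t|<z),\qquad S(\pm z)=0 .$$

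If $|Z|$ is constant, then $S(Z)=0$ and $v'$ plays no role. Otherwise

$$v'-r\,E[Z^2S(Z)]/E[S(Z)]$$

is a continuous function of $v'$. It is nonpositive at $0$, and at $v$ it equals $v-rE[Z^2\mid |Z|<z]\ge0$. Choose $v'$ to be a zero of it.

Draw an event $G$ with $P(G\mid Z)=S(Z)$. If $P(G)>0$, then given $G$ the variable $Z$ is symmetric and $|Z|$ has fewer values. On $G$, generate $Y$ by the induction hypothesis with the same $r$. Its conditional variance is $v'$, by the choice of $v'$. Off $G$, let $Y=\pm A$ with probabilities $(1\pm Z/A)/2$.

In both cases $Y$ has conditional mean $Z$, so

$$\operatorname{Var}(Y\mid Z)=S(Z)v'+(1-S(Z))(A^2-Z^2)=v .$$

Let $W=Z-Y/(1+r)$. The moments just computed give $EW=E[WY]=0$. By induction, $E[Wg(Y)1_G]=0$ for every $g$. Hence $E[W1_{G^c}]=E[WY1_{G^c}]=0$. Every function on $\{-A,A\}$ is affine, so $E[Wg(Y)1_{G^c}]=0$ for every $g$ as well. This proves (4.1).

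The smallest mean squared error is therefore $EW^2=E[WZ]=rEZ^2/(1+r)$. □

**Proposition 4.2** *Let the design be arbitrary. Suppose that $a\in\mathbb R^n$, a function $f$ and $P>0$ satisfy $\sigma^2a=P\beta\mathbf f$, where $\beta=f(x)-a\cdot\mathbf f$. If $Z$ is symmetric with finitely many values and $EZ^2=P$, then every estimator satisfies*

$$E\,R(T,Zf)\ge\sigma^2|a|^2+P\beta^2 .$$

PROOF: If $\mathbf f=0$, then $a=0$, and Lemma 2.1 gives the lower bound $E[T(0)-Z\beta]^2\ge P\beta^2$.

Otherwise take $r=\sigma^2/(P|\mathbf f|^2)$ in Proposition 4.1 and let the data be $Y\mathbf f$. Given $Z$, the noise $(Y-Z)\mathbf f$ has mean zero and covariance $\sigma^2\mathbf f\mathbf f^\top/|\mathbf f|^2\preceq\sigma^2I$. Since $a\cdot\mathbf f=\beta/r$, we have $f(x)=\beta(1+r)/r$. The expected loss is thus at least

$$f(x)^2\frac{rP}{1+r}=P\beta^2+P\beta\,(a\cdot\mathbf f)=P\beta^2+\sigma^2|a|^2. \qquad □$$

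For two different exponents, the least favorable signals need not lie on one line. They require a second construction.

**Proposition 4.3** *Let $0\le a\le c$, and let $0\le p\le q$ be vectors that vanish where $a$ does. Put $b_1=(c-a)\cdot p$ and $b_2=(c-a)\cdot q$. Assume that $b_1>0$ and*

$$w_1b_1p+w_2b_2q=\delta^2a,\qquad w_1,w_2>0,\quad w_1+w_2=1 .$$

*Let $\theta$ be $p$ or $q$ with probabilities $w_1,w_2$, multiplied by an independent fair sign. Then there is a random vector $d$, with conditional covariance $C_\theta$ given $\theta$, such that*

$$E[d\mid\theta]=\theta,\qquad C_\theta\preceq\delta^2I,\qquad C_\theta a=\delta^2a,\qquad E[c\cdot\theta\mid d]=a\cdot d .$$

PROOF: Write $b=b_1$, $u=a\cdot p>0$ and $U=a\cdot q$. If $p=q$, apply Proposition 4.1 to $Z=\pm1$ with $r=b/u$, put $d=Yp$, and use Lemma 3.2. Assume now that $p\ne q$, so that $u<U$. Put $e=q/U$ and $p_\perp=p-ue$. Then $a\cdot e=1$ and $a\cdot p_\perp=0$.

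*First stage.* For a number $A\ge U$ to be chosen, let

$$S=\frac{U^2-u^2}{A^2-u^2},\qquad z_1=ue+p_\perp/S,\qquad z_2=Ae .$$

Generate a vector $d'$ as follows.

- Given $\theta=q$, let $d'=\pm z_2$ with probabilities $(1\pm U/A)/2$.
- Given $\theta=p$, let $d'=z_1$ with probability $S$, and $d'=\pm z_2$ with probabilities $(1-S)(1\pm u/A)/2$.
- Given $-q$ or $-p$, use the reflected laws.

Then $E[d'\mid\theta]=\theta$. The conditional covariances at $\pm q$ and at $\pm p$ are, respectively,

$$(A^2-U^2)\,ee^\top\qquad\text{and}\qquad (A^2-U^2)\Big[ee^\top+\frac{p_\perp p_\perp^\top}{U^2-u^2}\Big]. \tag{4.2}$$

The events $\{d'=\pm z_k\}$ have total probabilities $\pi_1=w_1S$ and $\pi_2=1-w_1S$. We have $E[c\cdot\theta\mid d'=z_1]=u+b$ and

$$E[c\cdot\theta\mid d'=z_2]-A=\frac{w_2U(U+b_2)+w_1(1-S)u(u+b)}{A\pi_2}-A .$$

The right side equals $b_2\ge b$ at $A=U$ and tends to $-\infty$ as $A\to\infty$. Choose $A$ so that it equals $b$. With $u_k=a\cdot z_k$, that is $u_1=u$ and $u_2=A$, we obtain

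$$E[c\cdot\theta\mid d'=\pm z_k]=\pm(u_k+b),\qquad k=1,2. \tag{4.3}$$

*Second stage.* Put

$$\mu_k=\frac{\pi_kb}{b+u_k},\qquad \mu_0=1-\mu_1-\mu_2>0,\qquad h=\mu_1z_1+\mu_2z_2 .$$

Then $a\cdot h=b\mu_0$. Independently of $(\theta,d')$, let $\zeta$ equal $-z_1$, $-z_2$, $h/\mu_0$ with probabilities $\mu_1,\mu_2,\mu_0$. It has mean zero. When $d'=\pm z_k$, set $d=\pm(z_k+\zeta)$. Then $E[d\mid\theta]=\theta$, and $C_\theta$ is the matrix in (4.2) plus

$$\mu_1z_1z_1^\top+\mu_2z_2z_2^\top+hh^\top/\mu_0 . \tag{4.4}$$

By (4.3), the outcome $\zeta=h/\mu_0$ contributes nothing to $E[(c\cdot\theta-a\cdot d)g(d)]$. The other outcomes contribute

$$\frac b2\sum_{k,l}\pi_k\pi_l\,[g(z_k-z_l)-g(z_l-z_k)]=0 .$$

As $g$ is arbitrary, $E[c\cdot\theta\mid d]=a\cdot d$.

By (4.2) and (4.4), the vector $C_\theta a$ does not depend on $\theta$. The identity $E[(c\cdot\theta-a\cdot d)d]=0$ shows that it equals $E[((c-a)\cdot\theta)\theta]=\delta^2a$.

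*The covariance bound.* By Lemma 3.2, it remains to show that $C_\theta$ has nonnegative entries. Represent each vector above by its coefficients on the two nonnegative vectors $p$ and $q-p$:

$$Ue=(1,1),\qquad Up_\perp=(U-u,\,-u),\qquad Uz_1=\Big(u+\frac{U-u}S,\ -\frac{u(1-S)}S\Big).$$

It suffices to show that the resulting $2\times2$ covariance matrix has a nonnegative off-diagonal entry. Let

$$\phi(t)=\frac{bt}{b+t},\qquad D=\frac{A^2-U^2}{U+u}=\frac{(U-u)(1-S)}{S}.$$

The function $\phi$ is increasing, $\phi(u)\le U$, and $\pi_2\ge w_1(1-S)$.

The first coefficient of $h$ is positive. The second is $[\pi_2\phi(A)-w_1(1-S)\phi(u)]/U\ge0$. So $hh^\top$ contributes a nonnegative amount.

Multiply the remaining off-diagonal contributions by $U^2$. Either matrix in (4.2) gives at least $UD$. The first two terms of (4.4) give $-w_1\phi(u)[u(1-S)+D]$ and $\pi_2A\phi(A)$. The total is at least

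$$[U-w_1\phi(u)]D+[\pi_2A\phi(A)-w_1(1-S)u\phi(u)]\ge0. \qquad □$$

## 5 A Complete Class of Estimators

We begin with consistency. Let $\chi_\lambda$ be the hard or soft threshold function [17]. The orthonormal form of Wang's estimator is

$$\hat f(x)=\sum_\nu m_{j(\nu)}\,\chi_{\lambda_{j(\nu)}}(d_\nu)\,\psi_\nu(x), \tag{5.1}$$

where $m_j\in[0,1]$ and $\lambda_j\in[0,\infty)$ are nonrandom and depend on $n$.

**Theorem 5.1** *Fix $\alpha,B>0$. Then $\max_xR(\hat f(x),\tau^{\alpha,B})\to0$ as $n\to\infty$, the maximum being over the design points, if and only if*

$$m_j\to1\ \text{ and }\ \lambda_j\to0\ \text{ for each fixed } j,\qquad m_{M-\ell}\to0\ \text{ for each fixed }\ell\ge1. \tag{5.2}$$

PROOF: Write $\tau_j$ for the value of the profile at level $j$. Both threshold functions satisfy $|\chi_\lambda(s+t)-s|\le|t|+\min(|s|,\lambda)$. By (1°) and Minkowski's inequality, the square root of the risk is at most

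$$K^2\sigma\sum_{\ell=1}^M2^{-\ell/2}m_{M-\ell}+K^2\sum_{j<M}2^{j/2}\big[(1-m_j)\tau_j+\min(\tau_j,\lambda_j)\big].$$

Under (5.2) this tends to zero by dominated convergence.

Conversely, fix a level $j$. Averaging over the design shows that some $x$ has $\sum_{j(\nu)=j}c_\nu^2\ge2^j$. At this $x$, one index $\nu$ of level $j$ has $c_\nu^2\ge2^j/K$. Use zero noise and a signal whose only nonzero coefficient is $\theta_\nu=\tau_j$ or $\theta_\nu=\min(\tau_j,\lambda_j)/2$. The errors are at least $c_\nu(1-m_j)\tau_j$ and $c_\nu\min(\tau_j,\lambda_j)/2$. This gives the first two conditions.

Next take $\theta=0$. Let $\xi$ be $N(0,\delta^2I/p)$ with probability $p$, and zero otherwise. Since $\chi_\lambda(t)-t$ is bounded, the expected loss tends, as $p\to0$, to

$$\delta^2\sum_\nu m_{j(\nu)}^2c_\nu^2\ge\sigma^22^{j-M}m_j^2 .$$

Taking $j=M-\ell$ gives the last condition. □

REMARK: Let $m_j=1$ for $j<M/2$, $m_j=1/\log M$ for $j\ge M/2$, and $\lambda_j=0$. Then (5.2) holds. Condition (5.7) of [1] fails, since it would require $Mm_{M-1}^2\to0$.

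We come to the main theorem. Its reduction to a line of functions follows the method of hardest one-dimensional subproblems [3, 4, 5]. Proposition 4.1 is what removes the constant and treats all radii together.

**Theorem 5.2** *Let the design and $x$ be arbitrary, and let $\mathcal F$ be a convex class with $\mathcal F=-\mathcal F$. For every estimator $T$ there is a vector $a\in\mathbb R^n$ such that*

$$R(a\cdot y,\,B\mathcal F)\le R(T,\,B\mathcal F)\qquad\text{for all } B>0 .$$

PROOF: Put $\rho(B)=R(T,B\mathcal F)$. We need an $a$ that satisfies

$$\sigma^2|a|^2+B^2[f(x)-a\cdot\mathbf f]^2\le\rho(B)$$

for every $f\in\mathcal F$ and every $B$ with $\rho(B)<\infty$. Each inequality defines a compact set, so it is enough to satisfy finitely many of them.

Let $B_1,\dots,B_k$ be the radii involved. Let $\mathcal F_0\subset\mathcal F$ be the convex hull of the functions involved and their negatives. Put $\beta(a)=\max_{f\in\mathcal F_0}[f(x)-a\cdot\mathbf f]\ge0$, and let $a$ attain

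$$\gamma=\min_a\max_i\,[\sigma^2|a|^2+B_i^2\beta(a)^2-\rho(B_i)] .$$

There are probabilities $w_i$ on the active indices such that $a$ minimizes $\sigma^2|a|^2+P\beta(a)^2$, where $P=\sum w_iB_i^2$. The subgradients of $\beta$ at $a$ are the vectors $-\mathbf f$ for which $f\in\mathcal F_0$ attains $\beta(a)$. Hence one such $f$ satisfies $\sigma^2a=P\beta(a)\mathbf f$.

Let $Z=\pm B_i$ with probability $w_i/2$ each. Proposition 4.2 gives

$$\sum w_i\rho(B_i)\ge\sigma^2|a|^2+P\beta(a)^2=\sum w_i\rho(B_i)+\gamma .$$

Thus $\gamma\le0$, as required. □

**Corollary 5.1** *In the wavelet setting, fix $\alpha>0$. For every estimator $T$ there is an $s\ge0$ such that the shrinkage estimator with weights*

$$m_\nu=\min\big\{1,\ s\,2^{-j(\nu)(\alpha+1/2)}/|\psi_\nu(x)|\big\}\qquad(\psi_\nu(x)\ne0)$$

*satisfies $R(\tilde f(x),\tau^{\alpha,B})\le R(T,\tau^{\alpha,B})$ for all $B>0$.*

PROOF: Let $\tau=\tau^{\alpha,1}$. Theorem 5.2 gives a dominating estimator $a\cdot d$, and we may take $0\le a\le c$. The vector $a^s=\min(c,s\tau)$ minimizes $|a|^2+2s(c-a)\cdot\tau$ over this box. As $s$ grows, $(c-a^s)\cdot\tau$ passes continuously from $c\cdot\tau$ to $0$. Choose $s$ so that it equals $(c-a)\cdot\tau$. Then $|a^s|\le|a|$, and (3.1) finishes the proof. □

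REMARK: For the Haar basis the weights are $m_j=\min\{1,s2^{-j(\alpha+1)}\}$, so the estimator is (5.1) with zero thresholds. The competitor $T$ may be Wang's spline estimator, or any rule with data-driven thresholds or bandwidths.

**Corollary 5.2** *Let $0<\alpha\le1$ and $\mathcal H=\{f:|f(s)-f(t)|\le|s-t|^\alpha\text{ for all }s,t\}$. Take any design that has a point other than $x$. For $B>0$, let $h$ solve*

$$B^2\sum_i|x_i-x|^\alpha k_i=\sigma^2,\qquad k_i=(h^\alpha-|x_i-x|^\alpha)_+ .$$

*Then*

$$\inf_TR(T,B\mathcal H)=\frac{\sigma^2h^\alpha}{\sum_ik_i}, \tag{5.3}$$

*and the infimum is attained by $\sum k_iy_i/\sum k_i$.*

PROOF: Let $a_i=k_i/\sum_l k_l$. The bias of $a\cdot y$ on $\mathcal H$ is at most $\beta=\sum a_i|x_i-x|^\alpha$. The function $f=(h^\alpha-|\cdot-x|^\alpha)_+$ belongs to $\mathcal H$ and has $f(x)-a\cdot\mathbf f=\beta$. The equation for $h$ says that $\sigma^2a=B^2\beta\mathbf f$. Proposition 4.2 with $Z=\pm B$ shows that $a\cdot y$ is minimax. Its risk is $B^2\beta(a\cdot\mathbf f+\beta)=B^2\beta h^\alpha$, which is (5.3). □

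These weights are known to be best among linear estimators [15]. The corollary shows that, for the risk (2.1), they are best among all estimators.

We now let the exponent vary.

**Theorem 5.3** *In the wavelet setting, let $\tau\le\tau'$ be two profiles, for example $\tau^{\alpha,B}$ and $\tau^{\alpha',B'}$ with $\alpha\ge\alpha'$ and $B\le B'$. For every estimator $T$ there is a shrinkage estimator with*

$$R(\tilde f(x),\tau)\le R(T,\tau)\qquad\text{and}\qquad R(\tilde f(x),\tau')\le R(T,\tau').$$

PROOF: By Theorem 5.2 and (3.1), the risk of $T$ on any body is positive. Discard any profile on which it is infinite, and apply Lemma 3.1 with the remaining risks as the numbers $\rho$.

If both weights are positive, use Proposition 4.3 with $p=\theta^\tau$ and $q=\theta^{\tau'}$. If only one is positive, take $p$ and $q$ both equal to the corresponding vector. The noise $d-\theta$ is allowed by Lemma 2.1, and $a\cdot d$ is the posterior mean. Summing over the profiles, we get

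$$\sum w\rho\ge E[a\cdot d-c\cdot\theta]^2=\sum w\,(b^2+\delta^2|a|^2)=\gamma\sum w\rho .$$

Hence $\gamma\le1$. □

Thus two prescribed risk bounds on nested bodies can be met by some estimator if and only if the two convex inequalities given by (3.1) have a common solution. Our last theorem treats a whole family of Hölder bodies, which need not be nested.

**Theorem 5.4** *In the wavelet setting, let $\mathcal K=[\alpha_0,\alpha_1]\times[B_0,B_1]\subset(0,\infty)^2$ and $0<\eta<1/8$. There is an $n_0=n_0(\eta,\mathcal K,\sigma,K)$ with the following property. For $n\ge n_0$, every design point $x$ and every estimator $T$, some shrinkage estimator satisfies*

$$R(\tilde f(x),\tau^{\alpha,B})\le\frac{R(T,\tau^{\alpha,B})}{1-8\eta}\qquad\text{for all }(\alpha,B)\in\mathcal K .$$

PROOF: The box $0\le a\le c$ is compact, so it suffices to treat finitely many profiles with $\rho_\tau=R(T,\tau)<\infty$. Apply Lemma 3.1 and keep only the profiles with $w_\tau>0$. We must show that $\gamma\le(1-8\eta)^{-1}$. We may therefore assume

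$$\gamma\ge(1+\eta)(1-\eta)^{-4}. \tag{5.4}$$

Below, $C$ and the constants in $\asymp$ depend only on $\mathcal K,\sigma,K$. Put $V=\delta^2|a|^2$.

*Step 1: the critical level.* The coordinate $\kappa_\nu$ in (3.2) depends only on the level, and its formula defines $\kappa_j$ for all real $j$. Let $J$ solve $\kappa_J=2^{J/2}$. For $\tau=\tau^{\alpha,B}$ put $t_\tau=B2^{-J\alpha}$. Then

$$\delta^22^J=\sum w_\tau b_\tau t_\tau. \tag{5.5}$$

Also $\kappa_j\ge2^{J-j/2}$ for $j\le J$, and $\kappa_j\le2^{J-j/2}$ for $j\ge J$. By (1°), $a_\nu=c_\nu$ whenever $j(\nu)\le J-\log_2K$. Hence $b_\tau\le Ct_\tau$. If $J\ge0$, (5.5) now gives $2^{J(1+2\alpha_0)}\le Cn$. So $M-J^+\to\infty$ uniformly, where $J^+=\max(J,0)$.

By (1°) and (2°), there is a constant $L$ such that any $L$ consecutive levels contain an index with $c_\nu\ge2^{j(\nu)/2}/C$. Indeed, if $j$ is the highest of these levels, the levels below them contribute at most $2K^32^{j-L}$ to (2°).

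Take such a block at a sufficiently large constant distance above $J^+$. It contains an index $\nu^*$ with $c_{\nu^*}\asymp2^{J^+/2}$ and $a_{\nu^*}=\kappa_{\nu^*}\le c_{\nu^*}/2$. Thus $b_\tau\ge B2^{-J^+\alpha}/C$, and (5.5) gives $2^{J^+(1+2\alpha_1)}\ge n/C$. So $J\to\infty$ uniformly, and for large $n$

$$b_\tau\asymp t_\tau,\qquad a_\nu\le K2^{J/2}2^{-|j(\nu)-J|/2},\qquad V\asymp\delta^22^J\asymp\sum w_\tau t_\tau^2 . \tag{5.6}$$

The lower bound on $V$ comes from $a_{\nu^*}\asymp2^{J/2}$.

*Step 2: a window of levels.* Let $\varphi^\tau$ equal $\theta^\tau$ on the levels with $|j-J|\le H$, and zero elsewhere. Put $u_\tau=a\cdot\varphi^\tau$ and $b'_\tau=(c-a)\cdot\varphi^\tau$. For large $H$, the omitted levels contribute at most $C2^{-H}V$ to $V$ and at most $C2^{-H\alpha_0}b_\tau$ to $b_\tau$. Fix $H=H(\eta)$ so large that the window contains $\nu^*$ and, by (3.3),

$$(1-\eta)b_\tau\le b'_\tau\le b_\tau,\qquad \sum w_\tau b_\tau u_\tau\ge(1-\eta)V . \tag{5.7}$$

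We have

$$\tau_\nu=t_\tau\,2^{-J/2}\,2^{-(j(\nu)-J)(\alpha+1/2)} . \tag{5.8}$$

It follows that $t_\tau/C\le u_\tau\le C_Ht_\tau$. The lower bound again uses $\nu^*$, and $C_H$ may depend on $H$.

*Step 3: four groups of profiles.* For $\Lambda>1$, place $\tau$ in $G_0,G_1,G_2$ or $G_3$ according as $t_\tau/\sqrt V$ lies in

$$(0,\Lambda^{-1}],\qquad(\Lambda^{-1},\Lambda],\qquad(\Lambda,\Lambda^2],\qquad(\Lambda^2,\infty).$$

By (5.6), (5.8) and Markov's inequality, we can fix $\Lambda=\Lambda(\eta,H)$ so that:

(a) $\sum_{G_2\cup G_3}w_\tau\le\eta$ and $\omega:=\sum_{G_3}w_\tau b_\tau/u_\tau\le\eta$;

(b) $\sum_{G_0}w_\tau b_\tau(b_\tau+u_\tau)\le\eta V$;

(c) for every $\tau'\in G_3$ we have $V\le\eta b_{\tau'}^2$, and $\varphi^\tau\le\eta\tau'$ for all $\tau\in G_1$.

The exponents of two profiles in $G_1\cup G_2$ differ by at most $J^{-1}\log_2(\Lambda^3B_1/B_0)$, which tends to zero. Put $\varphi=\min_{G_1\cup G_2}\varphi^\tau/t_\tau$. By (5.8), for $n\ge n_0$,

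$$(1-\eta)\varphi^\tau\le t_\tau\varphi\le\varphi^\tau\qquad(\tau\in G_1\cup G_2). \tag{5.9}$$

Now let $\tau'\in G_3$. By (5.4), (c) and (5.7), $\rho_{\tau'}^{1/2}\le(1-\eta)b'_{\tau'}$. Suppose that $|\theta_\nu|\le\eta\tau'_\nu$ for all $\nu$. The two points $d=\theta\pm(1-\eta)\varphi^{\tau'}$ lie in the body of $\tau'$, so Lemma 2.1 gives $|T(d)-c\cdot d|\le(1-\eta)b'_{\tau'}$. Since $c\cdot\varphi^{\tau'}=b'_{\tau'}+u_{\tau'}$, we obtain

$$|T(d)-c\cdot\theta|\ge(1-\eta)u_{\tau'} . \tag{5.10}$$

*Step 4: the noise.* Let $N=G_0\cup G_1\cup G_2$ and $w_N=\sum_Nw_\tau\ge1-\eta$. Draw $\tau\in N$ with probability $w_\tau/w_N$. Put $Z=0$ if $\tau\in G_0$, and $Z=\pm t_\tau$ with a fair sign otherwise. The signal $\theta=Z\varphi$ lies in the body of $\tau$. Write

$$b_*=(c-a)\cdot\varphi,\qquad u_*=a\cdot\varphi,\qquad P=w_NEZ^2,$$

and take $Y$ from Proposition 4.1 with $r=w_Nb_*/u_*$. If $G_1\cup G_2$ is empty, take $\varphi=0$ and $Y=0$, and omit the terms containing $P$ below.

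With probability $1-\omega$, let $d=Y\varphi$. For each $\tau'\in G_3$ and each sign, let $d=\theta\pm(1-\eta)\varphi^{\tau'}$ with probability $w_{\tau'}b_{\tau'}/(2u_{\tau'})$. This choice is made independently of $(\tau,Z,Y)$. Then $E[d\mid\theta]=\theta$, and the conditional covariance is

$$\Gamma=(1-\omega)\frac{Pb_*}{u_*}\varphi\varphi^\top+(1-\eta)^2\sum_{G_3}\frac{w_\tau b_\tau}{u_\tau}\varphi^\tau(\varphi^\tau)^\top .$$

By (5.9) and (3.3), $\Gamma a\le\sum w_\tau b_\tau\varphi^\tau\le\delta^2a$. Lemmas 3.2 and 2.1 show that this noise is allowed.

Bound the loss on the first alternative by Proposition 4.1, using $r/(1+r)\ge w_Nb_*/(b_*+u_*)$. On the other alternatives use (5.10), which applies when $\tau\in G_0\cup G_1$ by (c). Together with (a), this gives

$$\sum_Nw_\tau\rho_\tau\ge(1-\eta)^2Pb_*(b_*+u_*)+(1-\eta)^3\sum_{G_3}w_\tau b_\tau u_\tau .$$

By (5.7) and (5.9),

$$Pb_*(b_*+u_*)\ge(1-\eta)^4\sum_{G_1\cup G_2}w_\tau b_\tau(b_\tau+u_\tau).$$

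Using (b) and (5.7), we conclude that

$$\sum_Nw_\tau\rho_\tau\ge(1-\eta)^6\Big[\sum_Nw_\tau b_\tau^2+(1-2\eta)V\Big]\ge(1-8\eta)\,\gamma\sum_Nw_\tau\rho_\tau .$$

Hence $\gamma\le(1-8\eta)^{-1}$. □

REMARK: Theorem 5.4 is asymptotic. We do not know whether the exact statement of Theorem 5.3 extends to three or more nested bodies of different shapes.

## 6 A Numerical Example

Take the design $\{i/250\}_{i=0,\dots,250}$ and the variance $\sigma^2=1/9$ used in [1], with $x=1/2$ and $\alpha=1$. For $B=1$, Corollary 5.2 gives $250h\approx27.519$ and minimax risk approximately $0.004036$. Of this, $0.002692$ is variance and $0.001345$ is squared bias, up to rounding. For $B=5$ it gives $250h\approx9.420$ and minimax risk approximately $0.01176$.

Let $T$ be any estimator that is minimax for $B=1$. The linear estimator that dominates it in Theorem 5.2 is then also minimax for $B=1$. The risk of a linear estimator is strictly convex in its weights, so this estimator is the one in Corollary 5.2. Its risk at $B=5$ is approximately $0.002692+25(0.001345)\approx0.0363$. The risk of $T$ at $B=5$ is at least as large, which is about $3.09$ times the minimax value.
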